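# The price of difference sequence selection in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A difference-based estimator of the residual variance requires a difference sequence, and the best sequence depends on the unknown mean. We determine how closely a data-driven estimator can match the best sequence when nothing is assumed about the mean. For the optimal-$k$ sequences of order at most $r$, the smallest possible worst-case ratio of mean squared errors is $\{1+o(1)\}\log r$, and a simple selection rule attains it. Against optimal-$k$ sequences of bounded asymptotic variance, the rule loses only a constant factor, free of $r$. For the family of all sequences of order at most $r$, the price is exponentially larger: if the squared bias may be inflated by a fixed factor, the variance must be inflated by a factor of exact order $r/\log^3 r$. The lower bounds hold for every estimator, and the risk bounds for our estimators need only four error moments. Finally, for trends with a decreasing spectrum, the optimal-$k$ rule also competes with sequences outside its own family.

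## 1 Introduction

The noise level of a regression model enters confidence bands, goodness-of-fit tests and the choice of smoothing parameters. We study its estimation in the model

$$Y_i=g_i+\varepsilon_i,\qquad i=1,\dots,n,$$

where the errors are independent and identically distributed with mean zero, variance $\sigma^2>0$ and $E\varepsilon_i^4\le\gamma\sigma^4$ for a fixed $\gamma\ge3$. Usually $g_i=g(i/n)$ for a smooth function. Here $g=(g_1,\dots,g_n)$ may be any vector.

Residual-based methods first fit the mean (Hall and Marron, 1990). Difference-based methods filter it out. A difference sequence of order $s$ is a real vector $d=(d_0,\dots,d_s)$ with $\sum d_j=0$, $\sum d_j^2=1$ and $d_0d_s\ne0$. It gives the estimator

$$\hat\sigma^2(d)=\frac1{n-s}\sum_{i=1}^{n-s}\Big(\sum_{j=0}^sd_jY_{i+j}\Big)^2 .$$

Rice (1984) took $s=1$. The optimal sequence of Hall et al. (1990) minimizes the asymptotic variance, while the ordinary sequence of Gasser et al. (1986) removes polynomials of the highest possible degree.

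Which sequence to use has long been debated. Dette et al. (1998) showed that the answer depends on the sample size and on the unknown signal-to-noise ratio. Dai et al. (2017) examined the choice within the regression approach of Tong and Wang (2005). Dai et al. (2022) joined the two classical choices in one family: the *optimal-$k$ sequence* $d_k(s)$, $0\le k<s$, minimizes the asymptotic variance among sequences of order $s$ that remove polynomials of degree $k$. In their simulations the best pair $(s,k)$ changes with the mean and the noise level, and they suggest $d_1(3)$ as a compromise.

This leaves open whether the data can find the best sequence. The available minimax theory concerns prescribed smoothness classes (Buckley et al., 1988; Wang et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026; Dobriban et al., 2026). It does not compare an estimator with the sequence that is best for the mean at hand. We know of no earlier upper or lower bound for that comparison.

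In this paper we obtain both. Let $\mathcal O_r=\{d_k(s):0\le k<s\le r\}$. Under normal errors, as $r\to\infty$ with $n\ge r^{40}$, we prove that the mean squared error (MSE) satisfies

$$\inf_{\check\sigma^2}\ \sup_{g\in\mathbb R^n,\ \sigma>0}\ \frac{{\rm MSE}(\check\sigma^2)}{\min_{d\in\mathcal O_r}{\rm MSE}\{\hat\sigma^2(d)\}}=\{1+o(1)\}\log r,$$

where the infimum is over all estimators. For the family $\mathcal A_r$ of all sequences of order at most $r$, the same ratio is $r^{1-o(1)}$, and we find the exact order of the variance inflation. The optimal-$k$ family can therefore be searched almost free of charge, whereas the full family cannot.

Several of our tools have earlier sources. Minimizing upper confidence limits is the principle of Chernozhukov et al. (2013). Logarithmic costs of adaptation, and the change of measure that establishes them, go back to Lepski (1990) and Brown and Low (1996). For $\mathcal A_r$ we build on Carpentier et al. (2021), who estimated the smallest of many normal means by Chebyshev polynomials and proved optimality by moment matching. Our problem needs a matrix version of their method, in which signal and noise do not commute.

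Section 2 defines the price of selection. Sections 3 and 4 determine it for the two families, and Section 5 compares the families on trends. Section 6 concludes. All proofs are in the Appendix.

## 2 The selection problem

### 2.1 Bias, variance and spectrum

The bias of $\hat\sigma^2(d)$ is

$$b(d)=\frac1{n-s}\sum_{i=1}^{n-s}\Big(\sum_{j=0}^sd_jg_{i+j}\Big)^2\ge0 .$$

With $D_l=\sum_jd_jd_{j+l}$, define the spectrum and the variance factor of $d$ by

$$f_d(\omega)=\Big|\sum_jd_je^{{\rm i}j\omega}\Big|^2=1+2\sum_{l=1}^sD_l\cos l\omega,\qquad v(d)=\int f_d^2=1+2\sum_{l=1}^sD_l^2 .$$

Integrals without a displayed variable are taken on $[0,\pi]$ with respect to $d\omega/\pi$, and $|A|$ is the corresponding measure of a set. We have $\int f_d=1$, $0\le f_d\le s+1$ and $1<v(d)\le s+1$. The definition of $d_k(s)$ determines only its spectrum, and we fix any sequence with that spectrum.

Write $\hat\sigma^2(d)=Y^\top DY/(n-s)$. For normal errors its variance is $\{2\sigma^4{\rm tr}(D^2)+4\sigma^2g^\top D^2g\}/(n-s)^2$. When $s\le n/4$, we have ${\rm tr}(D^2)=n-s+2\sum_l(n-s-l)D_l^2$, and the eigenvalues of $D$ lie in $[0,s+1]$. Hence

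$$\Big(1-\frac{2s}n\Big)\frac{2\sigma^4v(d)}n\le{\rm var}\{\hat\sigma^2(d)\}\le\frac{2\sigma^4v(d)+4(s+1)\sigma^2b(d)}{n-s}.\tag{1}$$

For general errors we measure accuracy against the unobservable $\bar\sigma^2=n^{-1}\sum\varepsilon_i^2$, whose MSE is ${\rm var}(\varepsilon^2)/n$. We write $\|X\|_2=(EX^2)^{1/2}$.

### 2.2 The price of selection

Let $\mathcal D$ be a family of sequences. Consider estimators $\check\sigma^2$ that satisfy, under normal errors,

$${\rm MSE}(\check\sigma^2)\le\inf_{d\in\mathcal D}\big[B\,b(d)^2+K\,{\rm var}\{\hat\sigma^2(d)\}\big]\quad\text{for all }g\in\mathbb R^n,\ \sigma>0.\tag{2}$$

Let $K_B(\mathcal D)$ be the infimum of the $K$ for which such an estimator exists. Let $K_*(\mathcal D)$ be the same infimum under the restriction $B=K$. Thus $K_*(\mathcal D)$ is the smallest worst-case ratio to the MSE of the best member of $\mathcal D$.

A fixed choice can have an infinite ratio. For example, a large quadratic trend gives $d_1(3)$ an arbitrarily large bias, while $d_2(3)$ remains unbiased.

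## 3 Selection among optimal-$k$ sequences

### 3.1 Definition

Since the bias is never negative, every sequence gives an upper confidence limit for $\sigma^2$, whatever the mean may be. We select the sequence with the smallest limit. For $0<\eta<1$ and $\lambda>0$, put

$${\rm pen}(v)=\big[2(v-1)\{(2+\eta)\log v+\lambda\}\big]^{1/2},$$

and abbreviate ${\rm pen}\{v(d)\}$ to ${\rm pen}(d)$. Define

$$\hat d=\underset{d\in\mathcal O_r}{\arg\min}\ \hat\sigma^2(d)\Big\{1+\frac{{\rm pen}(d)}{\sqrt n}\Big\},\qquad\hat\sigma^2_{\rm sel}=\hat\sigma^2(\hat d).\tag{3}$$

The rule uses no estimate of the mean, the bias or the error kurtosis.

### 3.2 Properties

**Theorem 1.** *For each $\eta\in(0,1)$ there is $\lambda_0(\eta)$ with the following property. If $\lambda\ge\lambda_0(\eta)$ and $n\ge\max\{r^{40},n_0(\eta,\lambda,\gamma)\}$, then for every $g\in\mathbb R^n$ and every admissible error distribution,*

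$$\|\hat\sigma^2_{\rm sel}-\bar\sigma^2\|_2\le(1+\eta)\min_{d\in\mathcal O_r}\Big\{b(d)+\frac{\sigma^2{\rm pen}(d)}{\sqrt n}\Big\}+\frac{\eta\sigma^2}{\sqrt n}.$$

The penalty does not depend on the number of candidates. The reason is that optimal-$k$ spectra are close to indicators of intervals $[\omega_*,\pi]$ once $s-k$ is large, so the whole family behaves like a single nested chain. In particular, under normal errors the loss against members with $v(d)\le V$ is a factor depending on $V$ but not on $r$.

The rule is also nearly efficient on smooth means. Suppose that $r\to\infty$ and that, for some fixed unknown $k$, the $(k+1)$th differences of $g$ have mean square $o(\sigma^2n^{-1/2})$. For each fixed $s>k$, the bias of $d_k(s)$ is then of the same small order. Moreover, $v\{d_k(s)\}\to1$ as $s\to\infty$, by Lemma 2 below. Theorem 1 therefore gives

$$\limsup_n\sqrt n\,\|\hat\sigma^2_{\rm sel}-\bar\sigma^2\|_2\le\eta\sigma^2 .$$

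The next theorem shows that no estimator improves on the leading term of Theorem 1.

**Theorem 2.** *Let $r\to\infty$ with $n\ge r^{40}$. Then, for every fixed $B>1$,*

$$K_*(\mathcal O_r)=\{1+o(1)\}\log r,\qquad K_B(\mathcal O_r)=\Big\{\frac B{B-1}+o(1)\Big\}\log r .$$

*Rule (3) comes arbitrarily close to both constants as $\eta\downarrow0$.*

The largest variance factor in $\mathcal O_r$ is of order $\sqrt r$. Theorem 2 thus shows that the constant $2$ multiplying $\log v$ in the penalty cannot be reduced.

## 4 Selection among all difference sequences

### 4.1 Definition

For $p\ge2$, let $\hat\Gamma_p$ be the $p\times p$ matrix with entries

$$\hat\Gamma_p(j,j')=\frac1{n-p+1}\sum_{i=1}^{n-p+1}Y_{i+j}Y_{i+j'},\qquad0\le j,j'<p.$$

Then $\hat\sigma^2(d)=d^\top\hat\Gamma_{s+1}d$. Take $p=2r+1$ and start from the smallest eigenvalue $\tilde\sigma^2=\lambda_{\min}(\hat\Gamma_p)$, as in Pisarenko (1973). Minimizing over so many directions pulls this estimate downward, and we correct it using all the eigenvalues.

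Let $W_p$ be the symmetric Toeplitz matrix with zero diagonal and with $\zeta_l$ on the $l$th off-diagonals, where $\zeta_1,\zeta_2,\dots$ are independent $N(0,1)$. Put $\Lambda=C_0(r\log r)^{1/2}$, with $C_0$ a large absolute constant, and $q=\lfloor(\log r)/100\rfloor$. With $T_q$ the Chebyshev polynomial, define coefficients $a_j$ by

$$\phi(x)=1+T_q(2e^{-x/\Lambda}-1)=\sum_{j=0}^qa_je^{-jx/\Lambda}.$$

Up to scaling and an additive constant, this is the test function of Carpentier et al. (2021). It lies in $[0,2]$ for $x\ge0$ and grows rapidly for $x<0$.

For a real symmetric matrix $M$, set

$$L_j(M)=\frac1pE'\,{\rm tr}\exp\{-j(M+{\rm i}W')/\Lambda\},\qquad\Phi(M)=\sum_{j=0}^qa_jL_j(M),$$

where $E'$ averages over an independent copy $W'$ of $W_p$. These quantities are real by symmetry. Adding imaginary noise to cancel real noise is a device from measurement error models (Stefanski, 1989).

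Let $\hat y$ be the smallest $y\in[0,\Lambda]$ with

$$\Phi\{\sqrt n(\hat\Gamma_p/\tilde\sigma^2-I)-yI\}\ge3 .$$

Take $\hat y=\Lambda$ if there is no such $y$, and $\hat y=0$ if $\tilde\sigma^2=0$. The estimator is

$$\hat\sigma^2_{\rm all}=\tilde\sigma^2(1+\hat y/\sqrt n).$$

### 4.2 Properties

**Theorem 3.** *Let $n\ge r^{40}$.*

*(a) For $\eta\in(0,1)$ and $r\ge r_0(\eta,\gamma)$, every $g\in\mathbb R^n$ and every admissible error distribution satisfy*

$$\|\hat\sigma^2_{\rm all}-\bar\sigma^2\|_2\le\inf_{d\in\mathcal A_r}\Big[(1+\eta)b(d)+C_\eta\sigma^2\Big(\frac r{n\log^3r}\Big)^{1/2}\log^2\{2v(d)\}\Big].$$

*(b) There is an absolute constant $c>0$ such that, for all large $r$ and all $1\le B\le r$,*

$$K_B(\mathcal A_r)\ge\frac{c\,r}{\log(2B)\log^3r}.$$

*This remains true for the subfamily on which $v(d)$ is bounded by a suitable absolute constant.*

*(c) Consequently, for every fixed $B>1$ and as $r\to\infty$,*

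$$K_B(\mathcal A_r)\asymp\frac r{\log^3r},\qquad\frac{c\,r}{\log^4r}\le K_*(\mathcal A_r)\le\frac{C\,r}{\log^3r}.$$

The contrast is sharpest for bounded variance factors. The price is then a constant within the optimal-$k$ family, and nearly linear in $r$ for general sequences. A general sequence can use many narrow frequency bands on which the mean happens to vanish, and the data cannot reliably identify those bands.

## 5 Comparison of the two families

The means behind Theorem 3(b) have irregular spectra. A trend, in contrast, has less energy at higher frequencies. In that case the optimal-$k$ rule also competes with general sequences, even those of much higher order.

**Theorem 4.** *Use rule (3) with $\eta,\lambda$ as in Theorem 1 and $r=\lfloor n^{1/40}\rfloor$, and let the errors be normal. Let $g$ be a centred stationary Gaussian sequence, independent of the errors, whose spectral density is nonincreasing on $(0,\pi]$. Assume $Eg_1^2\le\sigma^2\exp(r^{1/7})$. Then, for all large $n$, every difference sequence $d$ of order at most $n/4$ with $v(d)\le r^{1/3}$ satisfies*

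$${\rm MSE}(\hat\sigma^2_{\rm sel})\le C\log\{2v(d)\}\,{\rm MSE}\{\hat\sigma^2(d)\}.$$

*Here the MSE is averaged over $g$, and $C$ depends only on $\eta$ and $\lambda$.*

## 6 Conclusion

The best optimal-$k$ sequence can be matched from the data, for an arbitrary mean, at a worst-case cost of $\{1+o(1)\}\log r$. No estimator does better. Matching the best of all sequences inflates the variance by a factor of order $r/\log^3r$, and for trends with a decreasing spectrum the larger search has little to gain. These results give a decision-theoretic reason for working within the family of Dai et al. (2022).

Some questions remain. The order of $K_B(\mathcal A_r)$ is exact, but our bounds on $K_*(\mathcal A_r)$ differ by a factor $\log r$. The exponent $40$ was chosen for convenience. Finally, we have not computed $\lambda_0(\eta)$, so the use of rule (3) in small samples would require numerical calibration.

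## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. *arXiv:2607.13170*.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probability Theory and Related Fields*, 178:827–860.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics*, 24:2524–2535.

Buckley, M. J., Eagleson, G. K., and Silverman, B. W. (1988). The estimation of residual variance in nonparametric regression. *Biometrika*, 75:189–199.

Carpentier, A., Delattre, S., Roquain, E., and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *The Annals of Statistics*, 49:272–294.

Chernozhukov, V., Lee, S., and Rosen, A. M. (2013). Intersection bounds: estimation and inference. *Econometrica*, 81:667–737.

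Dai, W., Tong, T., and Zhu, L. (2017). On the choice of difference sequence in a unified framework for variance estimation in nonparametric regression. *Statistical Science*, 32:455–468.

Dai, W., Tong, X., and Tong, T. (2022). Optimal-$k$ difference sequence in nonparametric regression. *arXiv:2211.15087*.

Dette, H., Munk, A., and Wagner, T. (1998). Estimating the variance in nonparametric regression – what is a reasonable choice? *Journal of the Royal Statistical Society, Series B*, 60:751–764.

Dobriban, E., Mukherjee, R., Robins, J. M., and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. *arXiv:2609.08783*.

Gasser, T., Sroka, L., and Jennen-Steinmetz, C. (1986). Residual variance and residual pattern in nonlinear regression. *Biometrika*, 73:625–633.

Greville, T. N. E. (1966). On stability of linear smoothing formulas. *SIAM Journal on Numerical Analysis*, 3:157–170.

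Hall, P., Kay, J. W., and Titterington, D. M. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression. *Biometrika*, 77:521–528.

Hall, P. and Marron, J. S. (1990). On variance estimation in nonparametric regression. *Biometrika*, 77:415–419.

Jiu, L. and Li, Y. (2021). Hankel determinants of certain sequences of Bernoulli polynomials: a direct proof of an inverse matrix entry from statistics. *arXiv:2109.00772*.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35:454–466.

Pisarenko, V. F. (1973). The retrieval of harmonics from a covariance function. *Geophysical Journal of the Royal Astronomical Society*, 33:347–366.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *The Annals of Statistics*, 12:1215–1230.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics*, 48:3589–3618.

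Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics – Theory and Methods*, 18:4335–4358.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Providence: American Mathematical Society.

Tong, T. and Wang, Y. (2005). Estimating residual variance in nonparametric regression using least squares. *Biometrika*, 92:821–830.

Wang, L., Brown, L. D., Cai, T. T., and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *The Annals of Statistics*, 36:646–664.

## Appendix

We first prove four lemmas. The letters $c,C$ denote positive constants that may change from line to line. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Our estimators are scale equivariant, so we take $\sigma=1$ when proving Theorems 1 and 3(a).

**Lemma 1.** *Let $\sigma=1$ and $n\ge\max(r^{40},16)$. For $2\le p\le2r+1$, let $G_p$ be $\sqrt n\,\hat\Gamma_p$ computed from $g$ in place of $Y$. On an enlarged probability space there are independent standard normal $\zeta_1,\zeta_2,\dots$ and random matrices $N_p,R_p$ such that*

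$$\sqrt n(\hat\Gamma_p-\bar\sigma^2I)=(G_p^{1/2}+N_p)^\top(G_p^{1/2}+N_p)+W_p+R_p .$$

*Moreover, $\Delta=\sum_p(\|N_p\|_F^2+\|R_p\|_F)$ satisfies $\|\Delta\|_2\le Cr^3n^{-1/4}$, where $C$ depends only on $\gamma$.*

*Proof.* Let $\mathbf g$ and $\mathbf e$ be the $(n-p+1)\times p$ matrices with entries $g_{i+j}$ and $\varepsilon_{i+j}$, divided by $(n-p+1)^{1/2}$. Write $\mathbf g=U(\mathbf g^\top\mathbf g)^{1/2}$ with $U^\top U=I$. The identity holds with

$$N_p=n^{1/4}U^\top\mathbf e,\qquad R_p=\sqrt n(\mathbf e^\top\mathbf e-\bar\sigma^2I)-W_p-N_p^\top N_p .$$

Each entry of $N_p$ has fourth moment at most $C/n$. Hence $\|N_p\|_F^2$ has $L^2$ norm at most $Cr^2n^{-1/2}$. Each diagonal entry of $\sqrt n(\mathbf e^\top\mathbf e-\bar\sigma^2I)$ has $L^2$ norm at most $C(r/n)^{1/2}$.

For the other entries, form $L=\lfloor n/\ell\rfloor$ consecutive blocks of length $\ell=\lfloor\sqrt n\rfloor$. Define $X_u\in\mathbb R^{2r}$ by $X_{u,l}=(\ell-l)^{-1/2}\sum\varepsilon_i\varepsilon_{i+l}$, summing over the pairs inside block $u$. These vectors are independent and identically distributed, with mean zero and identity covariance. Splitting the sum according to the parity of $\lfloor i/l\rfloor$ gives two sums of independent terms, so $E|X_u|^4\le Cr^2$.

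For such vectors, Theorem 1 of Bonis (2020) bounds the quadratic Wasserstein distance between $L^{-1/2}\sum X_u$ and the standard normal law by

$$14(2r)^{1/4}\,\|E(X_1X_1^\top|X_1|^2)\|_F^{1/2}L^{-1/2}\le Cr^{5/4}n^{-1/4}.$$

Choose $(\zeta_1,\dots,\zeta_{2r})$ to attain this distance, and append further independent normals.

Both $\sqrt n(\mathbf e^\top\mathbf e)_{j,j+l}$ and $L^{-1/2}\sum_uX_{u,l}$ are weighted sums of the orthonormal variables $\varepsilon_i\varepsilon_{i+l}$. Each omits $O(r\sqrt n)$ of them and gives the rest weight $n^{-1/2}\{1+O(r/\sqrt n)\}$. Their difference therefore has $L^2$ norm at most $Cr^{1/2}n^{-1/4}$. It follows that $\|R_p\|_F$ has $L^2$ norm at most $Cr^2n^{-1/4}$. Summing over $p$ completes the proof. ∎

The second lemma describes the optimal-$k$ spectra. Its proof also verifies that the Lagrange solution of Dai et al. (2022) is nonnegative, as is needed for it to come from a real sequence. This positivity corresponds to the classical stability of least squares smoothing (Greville, 1966). For related closed forms, see Jiu and Li (2021).

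**Lemma 2.** *Let $f$ and $v$ be the spectrum and variance factor of $d_k(s)$. Put $m=s-k$ and $u=\sin^2(\omega/2)$.*

*(a) The function $f/v$ is the orthogonal projection of $1$ onto $\mathcal S={\rm span}(u^{k+1},\dots,u^s)$. Also $v\asymp(s/m)^{1/2}$, and $v\to1$ as $s\to\infty$ with $k$ fixed.*

*(b) For $m$ larger than an absolute constant $m_0$, there is an interval $A=[\omega_*,\pi]$ with*

$$v|A|=1+O(m^{-1/4}),\qquad\sup_{A^c}f\le(s+1)e^{-c\sqrt m},\qquad\int\Big(f-\frac{1_A}{|A|}\Big)^2\le Cvm^{-1/4}.$$

*Proof.* A sequence removes polynomials of degree $k$ exactly when $(1-z)^{k+1}$ divides $\sum d_jz^j$. By the Fejér–Riesz theorem, the possible spectra are the nonnegative members of $\mathcal S$ with integral one. Let $h$ be the projection of $1$ onto $\mathcal S$, and put $\rho=\int h=\int h^2>0$. By the Cauchy–Schwarz inequality, $h/\rho$ is the unique member of $\mathcal S$ with integral one and minimal norm. If $h\ge0$, then $f=h/\rho$ and $v=1/\rho$.

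*Positivity.* Regard $h$ as a function of $\theta=\omega/2$. Then $h'=\sin^{2k+1}\theta\,J(\cos\theta)$, where $J$ is an odd polynomial of degree at most $2m-1$. For $k<j<s$, the derivative of $\sin^{2j+1}\theta\cos\theta$ lies in $\mathcal S$ and is thus orthogonal to $1-h$. Integration by parts gives

$$\int_0^1J(x)\,x(1-x^2)^{k+j+1/2}\,dx=0,\qquad k<j<s.$$

So $J$ is a nonzero multiple of the ultraspherical polynomial of degree $2m-1$ and parameter $2k+2$. By the differential equation for these polynomials (Szegő, 1975, Section 4.7), $y=h'\sin\theta$ satisfies

$$y''=Qy,\qquad Q(\theta)=\frac{(2k+2)(2k+1)}{\sin^2\theta}-(2s+1)^2.\tag{4}$$

The function $Q$ decreases on $(0,\pi/2]$, and $y$ vanishes at both endpoints.

At an interior zero $\theta_i$, put $y_\pm(t)=|y(\theta_i\pm t)|$. These functions have the same initial value and slope. While both are positive, (4) gives $(y_+'y_--y_+y_-')'\le0$. Hence $y_+\le y_-$, and $y_+$ vanishes no later than $y_-$. Since $1/\sin\theta$ decreases, the successive arches of $h'$ have alternating signs and decreasing areas. As $h(0)=0$, the function $h$ has constant sign. That sign is positive because $\rho>0$.

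*The value of $\rho$.* Identify a cosine polynomial with its even coefficient vector on $\{-s,\dots,s\}$. Let $\psi_l$ be the orthonormal polynomials on this set. Then $\mathcal S$ is spanned by $\psi_{2j}$, $k<j\le s$, and $1$ is the unit vector at zero. Thus $\rho=\sum_{j=k+1}^s\psi_{2j}(0)^2$.

These are the discrete Chebyshev polynomials, with recurrence

$$x\psi_l=\sqrt{t_{l+1}}\,\psi_{l+1}+\sqrt{t_l}\,\psi_{l-1},\qquad t_l=\frac{l^2\{(2s+1)^2-l^2\}}{4(4l^2-1)}.$$

Setting $x=0$ and $w_j=\binom{2j}j4^{-j}$, induction gives

$$\psi_{2j}(0)^2=\frac{(4j+1)\,w_j^2\,w_{s-j}}{(2s+2j+1)\,w_{s+j}}.$$

Put $\bar s=s+1/2$. Wallis's bounds $\pi(j+1/4)\le w_j^{-2}\le\pi(j+1/2)$ yield, for $j\ge1$,

$$\frac2\pi\Big(1-\frac1{2j}\Big)(\bar s^2-j^2)^{-1/2}\le\psi_{2j}(0)^2\le C(\bar s^2-j^2)^{-1/2}.$$

Let $\alpha=\arccos(k/\bar s)$. Summing and comparing with an integral, we obtain

$$\rho\asymp\alpha\asymp(m/s)^{1/2},\qquad\rho\ge2\alpha/\pi-Cs^{-1/2}.\tag{5}$$

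This proves (a).

*The interval $A$.* Put $\vartheta=\pi/2-\alpha$, $\tau=\alpha m^{-1/4}$ and $A=\{\omega\in[0,\pi]:\omega/2\ge\vartheta-2\tau\}$. By (5), $v|A|\le1+Cm^{-1/4}$.

Suppose $A^c$ is nonempty, and let $0<\theta\le\vartheta-\tau$. Since $\sin\vartheta=k/\bar s$,

$$Q(\theta)\sin^2\theta\ge4\bar s^2\sin(\vartheta-\theta)\sin(\vartheta+\theta)\ge4\bar s^2\sin^2\tau .$$

Thus $y$ and $y'$ are positive on this range. As $y(0)=y'(0)=0$ and $Q$ decreases, integrating $(y'^2)'=Q(y^2)'$ gives $y'^2\ge Qy^2$. Therefore, for large $m$,

$$\frac{h''}{h'}=\frac{y'}y-\cot\theta\ge\frac{2\bar s\sin\tau-1}{\sin\theta}\ge\bar s\tau .$$

For $\theta\le\vartheta-2\tau$ we get $h'(\theta)\le e^{-\bar s\tau^2}h'(\theta+\tau)$, and hence $h(\theta)\le e^{-\bar s\tau^2}h(\theta+\tau)$. Since $\bar s\tau^2\asymp\sqrt m$, this gives the bound on $\sup_{A^c}f$, and also $\int_{A^c}f\le e^{-c\sqrt m}$.

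Finally, $v|A|\ge(\int_Af)^2$ by the Cauchy–Schwarz inequality, and

$$\int(f-1_A/|A|)^2=v-|A|^{-1}+2|A|^{-1}\int_{A^c}f .$$

These give the remaining claims. ∎

For a sequence $d$, put $Z_d=d^\top W_{s+1}d=2\sum_lD_l\zeta_l$. This variable is $N(0,2\{v(d)-1\})$. Let $S(V)$ be the supremum of $|Z_d|$ over optimal-$k$ sequences of all orders with $v(d)\le V$.

**Lemma 3.** *The expectation $ES(V)$ is finite. It tends to $0$ as $V\downarrow1$, and it is $o\{(V\log V)^{1/2}\}$ as $V\to\infty$.*

*Proof.* Put $\omega=\pi(1-t)$. We may represent $Z_d=\sqrt2\int_0^1(f_d-1)\,d\mathbb B_t$, with $\mathbb B$ a Brownian motion. Fix $M\ge m_0$. Throughout, $v\le V$ implies $s\le CmV^2$, by Lemma 2(a).

First let $m>M$. By Lemma 2(b),

$$Z_d=\sqrt2(\mathbb B_t/t-\mathbb B_1)+Z_d',\qquad t=|A|,$$

with $1/t\le V(1+CM^{-1/4})$ and ${\rm var}(Z_d')\le CVm^{-1/4}$. Since $x\mathbb B_{1/x}$ is a Brownian motion, Doob's inequality controls the first term. For the second, at most $C(2^jMV)^2$ sequences have $2^jM<m\le2^{j+1}M$. Apply the Gaussian maximal inequality to each such group and sum over $j\ge0$. The sequences with $m>M$ then contribute at most

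$$C\{V(1+CM^{-1/4})-1\}^{1/2}+CM^{-1/9}\{V\log(2V)\}^{1/2}\tag{6}$$

to $ES(V)$.

Now let $m\le M$. With $a=k+1$ and $z=\cos(\omega/2)$, write $f_d=(1-z^2)^aP(\sqrt a\,z)$, where $\deg P\le2M$. Restricting $\int f_d=1$ to $z\le1/(2\sqrt a)$ gives $\int_0^{1/2}|P(x)|\,dx\le C\sqrt a$. So the coefficients of $P$ are at most $C_M\sqrt a$ in absolute value, and $|\partial_zf_d|\le C_Ma\,e^{-az^2/2}$. Integration by parts gives

$$\Big|\int_0^1f_d\,d\mathbb B_t\Big|\le C_Ma\int_0^1e^{-az^2/2}|\mathbb B_{t(z)}|\,dz,\qquad t(z)=\frac2\pi\arcsin z\le z.$$

The expected supremum over $2^j\le a<2^{j+1}$ is at most $C_M2^{j/4}$. Since $a\le CMV^2$, these sequences contribute at most $C_M\sqrt V$.

This proves finiteness. Letting $V\to\infty$ and then $M\to\infty$ proves the last claim. Only finitely many sequences have $m\le M$ and $v\le2$, and each has $v>1$. Thus only (6) remains when $V$ is close to one. Letting $V\downarrow1$ and then $M\to\infty$ completes the proof. ∎

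**Lemma 4.** *Let $M,H,P,P'$ be real symmetric matrices and let $t\ge0$. Then $\|e^{-t(M+{\rm i}H)}\|\le e^{-t\lambda_{\min}(M)}$. If $P$ is positive definite and $|x^\top(P'-P)x|\le\epsilon\,x^\top Px$ for all $x$, with $\epsilon\le1/2$, then*

$$\|e^{-t(P'+{\rm i}H)}-e^{-t(P+{\rm i}H)}\|\le\epsilon .$$

*Proof.* The vector $x(u)=e^{-u(M+{\rm i}H)}x$ satisfies $(|x(u)|^2)'=-2x(u)^*Mx(u)$, which gives the first claim.

For unit vectors $x,y$, now take $x(u)=e^{-u(P+{\rm i}H)}x$ and $y(u)=e^{-u(P'-{\rm i}H)}y$. The same identity, together with $P\preceq2P'$, gives

$$\int_0^\infty|P^{1/2}x(u)|^2du\le\frac12,\qquad\int_0^\infty|P^{1/2}y(u)|^2du\le1 .$$

By Duhamel's formula, the difference of the exponentials, applied to $x$ and paired with $y$, equals $-\int_0^ty(t-u)^*(P'-P)x(u)\,du$. The Cauchy–Schwarz inequality bounds its modulus by $\epsilon$. ∎

### Proof of Theorem 1

Choose $\kappa\in(0,1/4)$ with $(1-3\kappa)^2(2+\eta)>2$. Put

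$$\xi=\sup_d\{|Z_d|-(1-2\kappa){\rm pen}(d)\}_+,$$

where $d$ ranges over optimal-$k$ sequences of all orders. We first show that, as $\lambda\to\infty$,

$$\sup_{V>1}\frac{\|S(V)\|_2}{1+{\rm pen}(V)}\to0,\qquad\|\xi\|_2\to0.\tag{7}$$

The Gaussian Poincaré inequality gives $\|S(V)\|_2\le ES(V)+\{2(V-1)\}^{1/2}$. By Lemma 3, the ratio in (7) is small, uniformly in $\lambda$, when $V$ is near one or is large. On the remaining compact range the penalty diverges. This proves the first limit.

For the second, take $V_1>1$ with $(1-3\kappa)^2(2+\eta)>2V_1$, and put $V_j=V_1^j$. Then

$$\xi\le S(V_1)+\sum_{j\ge1}\{S(V_{j+1})-(1-2\kappa){\rm pen}(V_j)\}_+ .$$

For large $j$, uniformly in $\lambda$, Lemma 3 gives $ES(V_{j+1})\le\kappa\,{\rm pen}(V_j)$. By Gaussian concentration, the $j$th summand then has second moment at most

$$4V_{j+1}\exp\Big\{-\frac{(1-3\kappa)^2{\rm pen}(V_j)^2}{4(V_{j+1}-1)}\Big\}\le CV_j^{-c}.$$

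The square roots of these bounds are summable, and each summand tends to zero in $L^2$ as $\lambda\to\infty$. Hence $\limsup\|\xi\|_2\le\|S(V_1)\|_2$. Letting $V_1\downarrow1$ proves (7).

For $e\in\mathcal O_r$, put $X_e=\sqrt n\{\hat\sigma^2(e)-\bar\sigma^2\}$ and $\beta_e=\sqrt n\,b(e)$. Lemma 1 gives

$$Z_e-\Delta\le X_e\le(\sqrt{\beta_e}+\sqrt\Delta)^2+Z_e+\Delta.\tag{8}$$

Fix $d\in\mathcal O_r$ and put $u=\beta_d+{\rm pen}(d)$. In the rest of this proof, $o(1)$ refers to $n\to\infty$ followed by $\lambda\to\infty$. It is uniform in $r\le n^{1/40}$, $g$, $d$ and the error law.

By (3) and (8),

$$X_{\hat d}+\hat\sigma^2(\hat d)\,{\rm pen}(\hat d)\le X_d\Big\{1+\frac{{\rm pen}(d)}{\sqrt n}\Big\}+\bar\sigma^2{\rm pen}(d)\le u+U,\tag{9}$$

where $U\ge0$ and $\|U\|_2=o(1)(1+u)$. Here we used $\|Z_d\|_2\le{\rm pen}(d)/\sqrt\lambda$, and the fact that $\|\Delta\|_2$, $\|\bar\sigma^2-1\|_2$ and ${\rm pen}(d)/\sqrt n$ tend to zero. From (8) and (9),

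$$|X_{\hat d}|\le u+U+\Delta+|Z_{\hat d}|.$$

It remains to show that $\|Z_{\hat d}\|_2=o(1)(1+u)$.

Let $\Omega$ be the event that $\hat\sigma^2(e)\ge1-\kappa$ for all $e\in\mathcal O_r$. We have $\max_e|Z_e|\le\|W_{2r+1}\|_F$, whose fourth moment is $O(r^4)$. By (8) and Chebyshev's inequality, $\Pr(\Omega^c)\le Cr^2/(\kappa^2n)$. Thus $\|Z_{\hat d}1_{\Omega^c}\|_2=o(1)$.

On $\Omega$, (8), (9) and the definition of $\xi$ give

$$\kappa\,{\rm pen}(\hat d)\le u+U',\qquad U'=U+\Delta+\xi .$$

Define $V$ by ${\rm pen}(V)=2u/\kappa$. If $U'\le u$, then $|Z_{\hat d}|\le S(V)$. Otherwise $|Z_{\hat d}|\le{\rm pen}(\hat d)+\xi\le2U'/\kappa+\xi$. By (7), both bounds have $L^2$ norm $o(1)(1+u)$.

Therefore $\|X_{\hat d}\|_2\le u+\eta(1+u)$ once $\lambda$, and then $n$, are large enough. This is the assertion. ∎

### Proof of Theorem 2

*Upper bounds.* By Lemma 2, $v(d)\le C\sqrt r$ on $\mathcal O_r$. Combine Theorem 1 with (1) and $\|\bar\sigma^2-\sigma^2\|_2=\sigma^2(2/n)^{1/2}$. For large $r$ and every $d\in\mathcal O_r$, this gives

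$$\{{\rm MSE}(\hat\sigma^2_{\rm sel})\}^{1/2}\le(1+\eta)\Big(b(d)+\big[(1+\eta)\log r\cdot{\rm var}\{\hat\sigma^2(d)\}\big]^{1/2}\Big).$$

For $K_*$, apply the Cauchy–Schwarz inequality. For $K_B$, apply $(x+y)^2\le B'x^2+B'y^2/(B'-1)$ with $B'=B/(1+\eta)^2$. Then let $\eta\downarrow0$.

*Random means.* Extend a function $\mu\ge0$ on $[0,\pi]$ to be even and $2\pi$-periodic. Let $\mathsf C(\mu)$ be the real symmetric circulant matrix with eigenvalues $\mu(2\pi l/n)$, $0\le l<n$. If $g\sim N(0,n^{-1/2}\mathsf C(\mu))$ and $d\in\mathcal A_r$, then $\beta=\sqrt n\,b(d)$ satisfies

$$E\beta=\frac1n\sum_{l=0}^{n-1}(f_d\mu)(2\pi l/n),\qquad{\rm var}(\beta)=\frac{2\,{\rm tr}[\{D\mathsf C(\mu)\}^2]}{(n-s)^2}\le\frac{Cr^2\sup\mu^2}n.\tag{10}$$

*Lower bounds.* Suppose $\check\sigma^2$ satisfies (2) for $\mathcal O_r$, where either $B>1$ is fixed or $B=r$. We may assume $K=O(\log r)$. The case $B=r$ covers $K_*$, since increasing $B$ weakens (2).

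Take $d=d_{r-m}(r)$ with $m=\lceil\log^4r\rceil$, and let $A$ be as in Lemma 2. Then $\log v\sim\frac12\log r$, $v|A|\to1$ and $\sup_{A^c}f_d\le r^{-10}$ for large $r$. Fix a small $\eta>0$ and put

$$h=\{4(1-\eta)v\log v\}^{1/2},\qquad t=\frac{hB}{B-1}.$$

Let $\mathbb P_0$ be the law of $Y$ when $g=0$ and $\sigma=1$. Let $\mathbb P_1$ be its law when $\sigma^2=1-t/\sqrt n$ and $g$ is drawn as above with $\mu=t-h1_A$.

Under $\mathbb P_1$ we have $Y\sim N(0,I-x\mathsf C(1_A))$, where $x=h/\sqrt n$. The matrix $\mathsf C(1_A)$ is a projection of rank $n_A=n|A|+O(1)$. So, under $\mathbb P_1$, the log-likelihood ratio is distributed as

$$-\tfrac12n_A\log(1-x)-\tfrac12x\chi^2_{n_A}.$$

Its mean is $\{1-\eta+o(1)\}\log v$ and its variance is $O(\log v)$. Consequently, $d\mathbb P_1/d\mathbb P_0\le v^{1-\eta/2}$ with $\mathbb P_1$-probability tending to one.

Let $F=\{\sqrt n(\check\sigma^2-1)\le-\eta t\}$. Applying (2) to the first-order sequence gives $\mathbb P_0(F)\le4K/(\eta t)^2=O(1/v)$. Hence $\mathbb P_1(F)\to0$. Outside $F$, the estimation error under $\mathbb P_1$ exceeds $(1-\eta)t/\sqrt n$.

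By (10), $E\beta\le t-h+hr^{-10}$ and $B\,E\beta^2\le B(t-h)^2+o(1)$. Averaging (2) over $g$ and using (1), we obtain

$$\{(1-\eta)^2-o(1)\}t^2\le B(t-h)^2+2vK\{1+o(1)\}.$$

Now $t^2-B(t-h)^2=h^2B/(B-1)$ and $h^2/(2v)\sim(1-\eta)\log r$. Letting $r\to\infty$ and then $\eta\downarrow0$ proves both lower bounds. ∎

### Proof of Theorem 3

**(a)** Take $p=2r+1$ and drop the subscript $p$. Throughout, $r$ is large in terms of $\eta$ and $\gamma$.

We have $\|W\|\le\max_\omega|2\sum_{l\le2r}\zeta_l\cos l\omega|$. By Bernstein's inequality for trigonometric polynomials, this is at most twice the maximum over a grid of $O(r)$ points. So $E\|W\|\le C(r\log r)^{1/2}$. Also, $\|W\|$ is $(8r)^{1/2}$-Lipschitz in $\zeta$. For large $C_0$, Gaussian concentration gives

$$\Pr(\|W\|>\Lambda/2)\le r^{-2},\qquad Ee^{a\|W\|/\Lambda}\le e^a\quad(0\le a\le\log r).\tag{11}$$

*Step 1: a good sequence gives many small eigenvalues.* Fix $d\in\mathcal A_r$. Put $v=v(d)$ and $\beta=\sqrt n\,b(d)\,n/(n-2r)$. For $0\le j\le r$, let $x_j\in\mathbb R^p$ consist of $j$ zeros, then $d$, then further zeros. We have $x_j^\top Gx_j\le\beta$. Hence $Q=(r+1)^{-1}\sum x_jx_j^\top$ satisfies

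$${\rm tr}\,Q=1,\qquad{\rm tr}(QG)\le\beta,\qquad{\rm tr}(Q^2)\le v/(r+1).$$

Let $\Pi$ project onto the eigenvectors of $G$ with eigenvalue at most $(1+\eta)\beta$. Markov's inequality gives ${\rm tr}(Q\Pi)\ge\eta/2$. By the Cauchy–Schwarz inequality,

$${\rm rank}(\Pi)\ge\rho p,\qquad\rho=\eta^2/(8v).\tag{12}$$

Also $z_*=\lambda_{\min}(G)$ lies in $[0,\beta]$.

*Step 2: a crude bound.* Put $M=\sqrt n(\hat\Gamma-\bar\sigma^2I)$ and $\ell=\lambda_{\min}(M)$. Then $\tilde\sigma^2=\bar\sigma^2+\ell/\sqrt n$, and

$$X=\sqrt n(\hat\sigma^2_{\rm all}-\bar\sigma^2)=\ell+\tilde\sigma^2\hat y .$$

By Lemma 1, testing $M$ on $x_0$ for the upper bound,

$$-\|W\|-\Delta\le\ell\le(\sqrt\beta+\sqrt\Delta)^2+Z_d+\Delta.\tag{13}$$

Since $0\le\hat y\le\Lambda$, it follows that

$$|X|\le(1+\eta)\beta+2\|W\|+\Lambda+\Delta',\tag{14}$$

where $\Delta'=C\Delta/\eta+\Lambda|\bar\sigma^2-1|$ has $\|\Delta'\|_2\le1$. If $\beta>r$, this gives $\|X\|_2\le(1+2\eta)\beta$, which suffices. Assume from now on that $\beta\le r$.

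*Step 3: removing the noise.* Put $\Psi(z)=p^{-1}{\rm tr}\,\phi(G-zI)$ and $\kappa=1/\tilde\sigma^2$. We claim that, on an event $\Omega$ of probability at least $1-r^{-1/2}$,

$$\sup_{z\le z_*+2\Lambda}|\Phi(\kappa M-zI)-\Psi(z)|\le1/2.\tag{15}$$

The coefficients of $T_q(2x-1)$ alternate in sign, so $\sum|a_j|\le1+T_q(3)\le e^{2q}$. Hence the left side of (15) is at most

$$e^{4q}\max_{j\le q}\big|L_j(\kappa M-z_*I)-p^{-1}{\rm tr}\,e^{-j(G-z_*I)/\Lambda}\big|.\tag{16}$$

First replace $\kappa M$ by $G+W$. The vector $\zeta+{\rm i}\zeta'$ defining $W+{\rm i}W'$ is invariant in law under multiplication by unit complex numbers. The trace of the matrix exponential is an entire function of this vector, with at most exponential growth. The mean value property therefore gives

$$E\,L_j(G+W-z_*I)=p^{-1}{\rm tr}\,e^{-j(G-z_*I)/\Lambda}.$$

Write $W=\sum\zeta_lJ_l$. The matrices $J_l$ are orthogonal, with $\|J_l\|_F^2\le2p$. So $\sum_l|{\rm tr}(J_lH)|^2\le2p^2\|H\|^2$ for every matrix $H$. Differentiating the trace, and using Lemma 4, the Poincaré inequality and (11), we get

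$${\rm var}\{L_j(G+W-z_*I)\}\le2(q/\Lambda)^2Ee^{2q\|W\|/\Lambda}\le2(q/\Lambda)^2e^{2q}.$$

After the replacement, (16) thus exceeds $1/4$ with probability at most $Cq^3e^{10q}/\Lambda^2=o(r^{-1/2})$.

To justify the replacement, restrict further to the event

$$\|W\|\le\Lambda/2,\qquad\Delta\le r^{-4},\qquad|\bar\sigma^2-1|\le r^{-4}.$$

Its complement has probability $O(r^{-2})$. On this event $\|N\|\le r^{-2}$, so the smallest singular value of $G^{1/2}+N$ is within $r^{-2}$ of $\sqrt{z_*}$. Since $z_*\le r$, Lemma 1 gives

$$|\ell-z_*|\le\Lambda/2+1,\qquad|\kappa-1|\le Cr^{-4},\qquad|\kappa\ell-z_*|\le\Lambda.\tag{17}$$

Put $P=G+W-(z_*-\Lambda)I$ and $P'=\kappa M-(z_*-\Lambda)I$. For a unit vector $x$, we have $x^\top Px\ge1$ and $x^\top Gx\le x^\top Px+r$. Therefore

$$|x^\top(P'-P)x|\le Cr^{-4}(x^\top Gx+\Lambda)+Cr^{-2}(x^\top Gx)^{1/2}\le r^{-1}x^\top Px .$$

By Lemma 4, $|L_j(P')-L_j(P)|\le1/r$. So the replacement changes (16) by at most $e^{5q}/r\le1/4$. Taking $\Omega$ to be the intersection of the two events proves (15).

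*Step 4: conclusion.* For $z\le z_*$ we have $\Psi(z)\le2$. For $x\ge0$, the identity $T_q(2y^2-1)=T_{2q}(y)$ and the bound $e^{y^2/2}\ge\cosh y$ give

$$\phi(-x)\ge\cosh\{2q(x/\Lambda)^{1/2}\}.$$

Since $\phi\ge0$ everywhere, (12) shows that $\Psi(z)\ge4$ whenever

$$z\ge z^*=(1+\eta)\beta+\frac{\Lambda\log^2(8/\rho)}{4q^2}.$$

Now $\hat z=\kappa\ell+\hat y$ is the first point of $[\kappa\ell,\kappa\ell+\Lambda]$ at which $\Phi(\kappa M-zI)\ge3$, or the right endpoint if there is none. On $\Omega$, (15) and (17) imply

$$z_*\le\hat z\le\max(\kappa\ell,z^*).$$

As $X=\hat z/\kappa$, (13) gives $0\le X\le(1+\eta)z^*+|Z_d|+1$ on $\Omega$. By (11), (14) and Hölder's inequality,

$$\|X1_{\Omega^c}\|_2\le C(\beta+\Lambda)r^{-1/8}+1 .$$

Finally, $\Lambda/q^2\asymp(r/\log^3r)^{1/2}$. Since $v\le r+1$, we also have $\|Z_d\|_2\le\sqrt{2v}\le C\sqrt r\log^2(2v)/\log^2r$. Collecting these bounds and replacing $\eta$ by $\eta/10$ proves (a).

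**(b)** Let $c_0$ be a small absolute constant, fixed below. Put

$$J=\Big\lfloor\frac{c_0r}{\log(2B)}\Big\rfloor,\qquad q=\lceil8\log r\rceil,\qquad H=\Big(\frac{Jq}{4e}\Big)^{1/2},\qquad t=H\sin^2\frac\pi{6q}.$$

Then $t^2\asymp J/q^3$. It suffices to show that (2) forces $K\ge ct^2$.

*Step 1: two distributions with matching moments.* Let

$$\chi(\theta)=c_q\Big\{\frac{\sin(q\theta/2)}{\sin(\theta/2)}\Big\}^4,$$

where $c_q\asymp q^{-3}$ makes the average of $\chi$ over a period equal to one. For $i=0,1$, let $\nu_i$ place mass $\chi(\theta)/(3q)$ at $H\sin^2(\theta/2)$, for each $\theta=(2j+i)\pi/(3q)$ with $0\le j<3q$.

Both grids integrate trigonometric polynomials of degree below $3q$ exactly, and $\chi$ has degree $2q-2$. Hence $\nu_0$ and $\nu_1$ are probability measures on $[0,H]$ with the same first $q$ moments. Their common mean is at most $Hc_qq\le Ct$. The smallest support point of $\nu_i$ is $t_i$, where $t_0=0$ and $t_1=t$. It carries mass at least $c$.

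*Step 2: two indistinguishable models.* Divide $[0,\pi]$ into $J$ equal bins. In model $i$, draw $\xi_1,\dots,\xi_J$ independently from $\nu_i$, and let $\mu=\xi_j-t_i$ on bin $j$. Take

$$\sigma^2=1+t_i/\sqrt n,\qquad g\sim N(0,n^{-1/2}\mathsf C(\mu)).$$

Given $\xi$, the real Fourier coefficients of $Y$ are independent. Those in bin $j$ have variance $1+\xi_j/\sqrt n$, and there are $n_j\le2n/J$ of them.

Let $\mathcal L_x$ be the likelihood ratio of $N(0,(1+x/\sqrt n)I_{n_j})$ to $N(0,I_{n_j})$. Under the latter law, $E\mathcal L_x\mathcal L_{x'}=(1-xx'/n)^{-n_j/2}$. This is a power series in $xx'$ with nonnegative coefficients. The terms of degree at most $q$ cancel on integration against $\nu_0-\nu_1$, so

$$E\Big\{\int\mathcal L_x\,(\nu_0-\nu_1)(dx)\Big\}^2\le e^{-q}\Big(1-\frac{eH^2}n\Big)^{-n_j/2}\le e^{-q+2eH^2/J}=e^{-q/2}.$$

Both mixture laws are products over the bins. Their total variation distance is therefore at most $Je^{-q/4}\le1/r$.

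*Step 3: a good sequence exists in both models.* Call bin $j$ clean if $\xi_j=t_i$. With probability tending to one, at least $cJ$ of the bins inside $[\pi/2,\pi]$ are clean. On this event, let $U$ be the union of their middle thirds and the reflections of these about zero.

Put $w=\pi/(3J)$, $N=\lceil10/w\rceil$ and $l=\lfloor(r-1)/N\rfloor$. For small $c_0$ we have $l\ge r/(12J)$. Let $F$ be the probability density on the circle proportional to

$$\Big\{\frac{\sin(N\omega/2)}{N\sin(\omega/2)}\Big\}^{2l}.$$

This is a trigonometric polynomial of degree below $r$. It is at least $(2/\pi)^{2l}$ for $|\omega|\le\pi/N$, and at most $\{\pi/(N|\omega|)\}^{2l}$ for $|\omega|\le\pi$. Hence the mass of $F$ outside $[-w,w]$ is at most

$$\frac{Nw}\pi\Big(\frac{\pi^2}{2Nw}\Big)^{2l}\le4^{1-l}\le\epsilon,\qquad\epsilon=4(2B)^{-1/(12c_0)}.$$

The function $\sin^2(\omega/2)(F*1_U)(\omega)$ takes values in $[0,1]$ and vanishes at zero. It is at most $\epsilon$ outside the clean bins. Its integral is at least $c$, because at least half of the mass of $F$ lies in $[-w,w]$. After normalization, the Fejér–Riesz theorem makes it the spectrum of some $d\in\mathcal A_r$. This sequence has $v(d)\le C$, and $f_d\le C\epsilon$ outside the clean bins, with constants not depending on $c_0$.

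By (10), $\beta=\sqrt n\,b(d)$ satisfies $E(\beta\mid\xi)\le C\epsilon J^{-1}\sum_j\xi_j$. The right side has expectation at most $C\epsilon t$. By Markov's inequality, we can fix $c_0$ so small that, with probability at least $0.9$ in either model, $d$ exists and

$$B\beta^2\le t^2/100 .$$

On this event, (1) also gives $n\,{\rm var}\{\hat\sigma^2(d)\}\le C_1$ for an absolute constant $C_1$.

*Step 4: conclusion.* Suppose (2) holds with $K\le t^2/(100C_1)$. On the event just described, the conditional MSE of $\check\sigma^2$ is at most $t^2/(50n)$. So in either model

$$\Pr\{|\check\sigma^2-\sigma^2|\ge t/(2\sqrt n)\}\le0.1+0.08 .$$

The two values of $\sigma^2$ differ by $t/\sqrt n$. We thus obtain a test whose two error probabilities sum to at most $0.36$, contradicting Step 2. This proves (b).

**(c)** For the upper bounds, combine (a) with (1) and $\log^4(2v)\le Cv$, taking $\eta$ small in terms of $B$. Note also that $K_*\le\max(2,K_2)$. The lower bounds follow from (b), since $K_*\ge\min(r,K_r)$. ∎

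### Proof of Theorem 4

Normalize the spectral density $\mu$ so that $Eg_ig_{i+l}=\int\mu\cos l\omega$. Then $Eb(e)=\int f_e\mu$ for every sequence $e$.

Put $v=v(d)$ and $\omega_1=\pi\{1-1/(4v)\}$. By the Cauchy–Schwarz inequality, $f_d$ has mass at most $1/2$ on $[\omega_1,\pi]$. Since $\mu$ is nonincreasing, $Eb(d)\ge\mu(\omega_1)/2$.

Take $e=d_{r-m}(r)$ with $m=\lfloor c_1r/v^2\rfloor$, where $c_1$ is a small absolute constant. Then $m\ge c_1r^{1/3}/2$ for large $n$. By Lemma 2, $v(e)\le Cv$, and the interval $A$ of $e$ lies in $[\omega_1,\pi]$. Therefore, for large $n$,

$$Eb(e)\le\mu(\omega_1)+(r+1)e^{-c\sqrt m}Eg_1^2\le2Eb(d)+\sigma^2/\sqrt n .$$

As $b(e)$ is a nonnegative quadratic form in a centred Gaussian vector, $Eb(e)^2\le3\{Eb(e)\}^2$. Applying Theorem 1 conditionally on $g$ gives

$${\rm MSE}(\hat\sigma^2_{\rm sel})\le C\big[\{Eb(d)\}^2+\sigma^4v\log(2v)/n\big].$$

On the other hand, (1) and Jensen's inequality give ${\rm MSE}\{\hat\sigma^2(d)\}\ge\{Eb(d)\}^2+\sigma^4v/n$. The theorem follows. ∎
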